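# Limits of local quantum memory for quantum process tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum memory reduces the query complexity of process tomography from $D^3/\varepsilon^2$ to $D^2/\varepsilon^2$, where $D$ is the product of the input and output dimensions. We ask how much of this advantage survives when memory is local: each of $m$ nodes has an unbounded quantum memory, and the nodes exchange arbitrarily many classical messages. We prove a simulation theorem for nodes of bounded dimension. In a neighborhood of the completely depolarizing channel, a protocol without quantum memory reproduces the entire Fisher information matrix of any such protocol with $O(m^2)$ times as many queries.

This determines the complexity of high-accuracy tomography with local memories up to a polynomial in $m$. It is $10^m/\varepsilon^2$ for $m$-qubit states and $76^m/\varepsilon^2$ for $m$-qubit channels in diamond norm, against $4^m/\varepsilon^2$ and $16^m/\varepsilon^2$ with a global memory. Non-adaptive memoryless protocols attain both rates. At constant accuracy, we prove that learning a binary detector on $m$ qubits with local memories takes $2^{(3-\delta)m}$ queries for every $\delta>0$, although $O(4^m)$ suffice with a global memory.

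## I. Introduction

In process tomography one queries an unknown channel and outputs a description accurate to $\varepsilon$ in diamond norm. Put $D=d_{\rm in}d_{\rm out}$. Bravo-Prieto, Gong and Mele [1] showed that incoherent protocols, which keep no quantum information between queries, need $\Theta(D^3/\varepsilon^2)$ queries. Coherent protocols need $\Theta(D^2/\varepsilon^2)$ [2, 3]. The corresponding results for states are in [4–6]. Other work treats joint measurements on a bounded number of copies [7–9] and channels of low Kraus rank [10].

The coherent protocols use two resources together. They store the results of many queries, and they entangle all parts of the stored systems. Experiments may have the first resource without the second. The nodes of a network can each have a memory without having trusted quantum links. On a processor, each qubit can be measured jointly with its own stored copies, as in the Bell measurements of [11]. Ref. [1] names both settings as natural places to realize the memory advantage. This raises the question of whether local memories suffice.

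Without memory, local tomography is well studied [12–16]. Pauli measurements learn an $m$-qubit state from $O(10^m/\varepsilon^2)$ copies, and single-qubit measurements on single copies can save at most a factor $O(\sqrt m)$ [12, 13]. The lower bounds just cited for restricted measurements divide a protocol into rounds between which only classical data survive. Persistent local memories allow no such division. To our knowledge, no lower bound above $D^2/\varepsilon^2$ has appeared for them.

We show that, near the completely depolarizing channel, local memories can be removed at polynomial cost. The comparison holds for the whole Fisher information matrix, so it does not depend on the estimation task or the loss function. It yields the third row of the following table.

| Resources | $m$-qubit state | $m$-qubit channel |
|---|---|---|
| Global memory [2–5] | $4^m$ | $16^m$ |
| No memory, global operations [1, 6] | $8^m$ | $64^m$ |
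| **Unbounded memory at every qubit** | $\mathbf{10^m}$ | $\mathbf{76^m}$ |
| No memory, local operations | $10^m$ | $76^m$ |

Entries are to be multiplied by $1/\varepsilon^2$. The last two rows omit polynomial factors in $m$, and our matching lower bounds for them require $\varepsilon$ to be inverse polynomial in $D$. For detectors we also prove a bound at constant accuracy, with an exponent arbitrarily close to that of the incoherent rate $D^3$ [1, 17].

The transcript-wise likelihood estimate of [1] fails in this model. Consider the $m$-qubit state $2^{-m}(I+\sum_P\theta_PP)$, with Pauli operators $P$ of odd weight. If every node finds two of its copies in the singlet state, the likelihood ratio against the maximally mixed state is $1-\sum_P\theta_P^2$. This suppression is exponentially stronger than a transcript-wise proof could allow.

We use instead the fact that nodes speak one at a time. Each node's conditional covariance matrix is split into a large part and a bounded part. The large part can be recovered by measurements on simulated queries. A supermartingale shows that the bounded parts contribute additively over the nodes. The argument is inspired by the analysis of interactive correlation estimation [18] and by the treatment of large covariance directions in the martingale method of [19]. Conditioning on measurements of other sites follows the idea of [20].

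## II. Preliminaries

Hilbert spaces are finite-dimensional. The real space $\mathrm{Herm}(H)$ carries the Hilbert–Schmidt inner product. Logarithms are natural.

### A. Choi convention

Node $j\in\{1,\dots,m\}$ owns an input $A_j$ and an output $B_j$, either of which may be trivial. Write $H_j=A_j\otimes B_j$, $d_j=\dim H_j\ge2$ and $d=\max_jd_j$. The unknown channel maps $A=\bigotimes_jA_j$ to $B=\bigotimes_jB_j$, so $D=\prod_jd_j$. We assume $d_{\rm out}\ge2$. States are the case $d_{\rm in}=1$.

Let $J_\Phi$ be the normalized Choi operator. Then $\|J_\Phi-J_\Psi\|_1\le\|\Phi-\Psi\|_\diamond$. For Hermitian $X$ with $\operatorname{Tr}_BX=0$, define $\Phi_X$ by
$$J_{\Phi_X}=(I+X)/D .$$
In particular, $\Phi_0$ is completely depolarizing.

### B. Protocols with local quantum memory

A *network protocol* starts from a product state and has two kinds of steps, chosen as a function of the public history.

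- In a *message*, one node applies an instrument to its registers and announces the outcome.
- In a *query*, every node supplies its input $A_j$ and receives its output $B_j$.

The protocol makes $T$ queries, and its estimate is a function of the transcript $z$. Protocols are finite, but our bounds do not depend on the register sizes, the number of outcomes or the number of messages.

A channel is *LOCC* if the nodes can implement it by finitely many messages. Independent repetitions of a one-query network protocol form an incoherent protocol in the sense of [1]. A protocol *learns* a class of channels to accuracy $\varepsilon$ if, on each channel of the class, its diamond-norm error is at most $\varepsilon$ with probability at least $2/3$.

### C. Design measurements

On $\mathbb C^k$, fix a finitely supported distribution $(\pi_u)$ on unit vectors such that $|u\rangle\langle u|$ has the same first four moments as under Haar measure. One exists by Carathéodory's theorem. Put
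$$M_u=k\pi_u|u\rangle\langle u|,\qquad \hat u=(k+1)|u\rangle\langle u|-I .$$
Then $\{M_u\}$ is a POVM, $\operatorname{Tr}\hat u=1$ and $\|\hat u\|_2^2=k^2+k-1$. The second Haar moment gives, for Hermitian $Y$,
$$Y=\sum_u\operatorname{Tr}(Y\hat u)M_u=\sum_u\operatorname{Tr}(YM_u)\hat u,\qquad \sum_u\pi_u\langle u|Y|u\rangle^2\ge\frac{\|Y\|_2^2}{2k^2}.\tag{1}$$

### D. Bayesian notation

Let $p_X(z)$ be the transcript law of a protocol $\mathcal P$ on $\Phi_X$. Its Fisher information in a Hermitian direction $W$ with $\operatorname{Tr}_BW=0$ is
$$\mathcal F^{\mathcal P}_X(W)=\sum_z\frac{(\partial_Wp_X(z))^2}{p_X(z)} .$$
Transcripts of probability zero are omitted. The next lemma combines Fano's inequality with the log-Sobolev method of [21], which was applied to tomography in [8, 10].

**Lemma 1 (From Fisher information to estimation).** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $\mathcal K$ be compact and convex with $\gamma(\mathcal K)\ge1/2$. Let $p_\theta$ be a smooth family of positive distributions on a finite set, with $\sum_z|\nabla p_\theta(z)|^2/p_\theta(z)\le F$ on $\mathcal K$. Suppose that sets $R_z$ satisfy $\gamma(R_z)\le e^{-L}$, and that $\Pr_{z\sim p_\theta}[\theta\in R_z]\ge2/3$ for all $\theta\in\mathcal K$. Then $F\ge4L/3-3$.

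The proof is in Appendix A.

## III. Main results

**Theorem 1 (Removing local memories).** Suppose that $\Phi_{2X}$ is an LOCC channel. For every $T$-query network protocol $\mathcal P$ there is a one-query network protocol $\mathcal P_1$ such that, simultaneously for all directions $W$,
$$\mathcal F^{\mathcal P}_X(W)\le1600\,m^2d^6\,T\,\mathcal F_0^{\mathcal P_1}(W).\tag{2}$$
If also $X\preceq I$, then $\mathcal F^{\mathcal P}_X(W)\le3200\,m^2d^6\,T\,\mathcal F_X^{\mathcal P_1}(W)$.

The hypothesis says that $\Phi_X$ is an equal mixture of $\Phi_0$ and an LOCC channel. No locality is required of the direction $W$.

**Theorem 2 (Tomography with local memories).** Suppose that $d_j=d$ for all $j$, and put
$$\lambda=d^3+d^2-d .$$
There are $c,c'>0$ and $m_0$, depending only on $d$, such that the following holds for $m\ge m_0$. Let $1\le w\le m-1$ be an integer and let $\varepsilon\le c\,m^{-1/2}(d+1)^{-w/2}$. Every network protocol that learns all channels to accuracy $\varepsilon$ satisfies
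$$T\ge c\binom{m-1}{w}\frac{(\lambda-1)^w}{m^2\varepsilon^2}.\tag{3}$$
In particular, for $\varepsilon\le c\,m^{-1/2}(d+1)^{-m/2}$,
$$T\ge c'\frac{\lambda^m}{m^3\varepsilon^2}.$$
Both bounds hold even if the error is measured in Choi trace norm.

One qubit per node gives $\lambda=10$. One input qubit and one output qubit per node give $\lambda=76$. For $m$-qubit states, taking $w=\lfloor0.35m\rfloor$ in (3) gives an exponential gap from the coherent rate already for $\varepsilon\le2^{-0.28m}$.

A *binary detector* on $m$ qubits is a channel with one input qubit at each node, whose output is a single publicly announced bit.

**Theorem 3 (Constant accuracy).** For every $\delta>0$ there are $c,\varepsilon_0>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $\varepsilon\le\varepsilon_0$. Every network protocol that learns all binary detectors on $m$ qubits to accuracy $\varepsilon$ satisfies
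$$T\ge c\,\frac{2^{(3-\delta)m}}{\varepsilon^2}.$$

For comparison, $O(4^m/\varepsilon^2)$ queries suffice with a global memory [2], and $O(8^m/\varepsilon^2)$ suffice with entangled probes and no memory [1].

## IV. Lower bound

We first describe a protocol by one evolving state per node. We then bound its Fisher information by quantities that each concern a single query, and realize these quantities by a one-query protocol. The proofs of the lemmas are deferred to the appendices.

### A. Product tester formalism

A node performs a *dummy query* as follows. It stores its input $A_j$, prepares a maximally entangled state on $B_j'B_j$, and uses $B_j$ as the output. Call $A_jB'_j\simeq H_j$ the *record*. Dummy queries at all nodes implement $\Phi_0$.

Run the protocol with dummy queries. Given a history containing $t$ queries, let $\psi_j$ be the transpose of the conditional state of node $j$'s records. It is a state on $H_j^{\otimes t}$.

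**Lemma 2 (Product testers).** For every full transcript,
$$p_X(z)=p_0(z)\operatorname{Tr}\Big[\Big(\bigotimes_j\psi_j\Big)(I+X)^{\otimes T}\Big].\tag{4}$$
Under $p_0$, the states evolve as follows.

1. A message from node $i$ changes only $\psi_i$, and preserves it in conditional expectation.
2. A query replaces each $\psi_j$ by $\tilde\psi_j\otimes I_{B_j}/\dim B_j$, where $\tilde\psi_j$ extends $\psi_j$ to one more copy of $A_j$.

In particular, all $p_X$ with $I+X\succ0$ have the same support. For a one-query protocol, (4) gives
$$\mathcal F_0^{\mathcal P_1}(W)=\mathbb E_0\Big[\operatorname{Tr}\Big(W\bigotimes_j\psi_j\Big)\Big]^2 .\tag{5}$$

### B. Splitting the covariance

Set
$$\eta=\frac1{4md^2},\qquad\kappa=\frac{9d^2}{\eta}=36md^4 .$$
Fix a node and a state $\psi$ on $H_j^{\otimes t}$, and write $\langle\cdot\rangle$ for its expectation. For $x=(x_1,\dots,x_t)\in\mathrm{Herm}(H_j)^t$, let $O_x=\sum_sx_s^{(s)}$, where the superscript specifies the tensor factor. Define positive operators $G,K,C$ on this Euclidean space by
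$$\langle x,Gx\rangle=\langle O_x\rangle^2,\qquad\langle x,Kx\rangle=\langle O_x^2\rangle,\qquad C=K-G .$$
Thus $C$ is the covariance matrix of single-site observables. Put
$$Q=G+C^2(C+\kappa I)^{-1},\qquad S=\kappa^2(C+\kappa I)^{-1}.$$
The matrix $Q$ retains the means and, in a smoothed form, the covariance eigenvalues above $\kappa$. We have
$$Q\succeq G,\qquad0\preceq S\preceq\kappa I,\qquad Q-S=K-\kappa I.\tag{6}$$
Write $Q^{ss}$ for the diagonal block of $Q$ at site $s$.

**Lemma 3 (Large covariances are measurable).** Measure every site of $\psi$ except $s$ with the design POVM. Let $\phi$ be the conditional state at $s$, and define $\widehat G^{s}$ by $\langle y,\widehat G^sy\rangle=\mathbb E[\operatorname{Tr}(y\phi)]^2$. Then
$$Q^{ss}\preceq\widehat G^s+\eta I .$$

The proof is in Appendix B. It matters that the coefficient of $\widehat G^s$ is exactly one, because we will take a tensor product of $m$ such inequalities.

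### C. The potential lemma

Let $G_j,K_j,Q_j,S_j$ be the matrices of $\psi_j$, and let $Q_{-j}=\bigotimes_{l\ne j}Q_l$. Regard a direction $W$ as a vector in $\bigotimes_j\mathrm{Herm}(H_j)$. After $t$ queries, put
$$\xi=\sum_{s=1}^tW^{[s]}\in\bigotimes_j\mathrm{Herm}(H_j)^t,$$
where $W^{[s]}$ is the copy of $W$ in slot $s$ of every factor. Define
$$\Xi=\Big\langle\xi,\Big(\bigotimes_jQ_j-\sum_jS_j\otimes Q_{-j}\Big)\xi\Big\rangle .$$

**Lemma 4 (Potential lemma).** Under $p_0$, the process $\Xi$ is a supermartingale. Consequently, with all matrices evaluated at the end of the protocol,
$$\mathcal F_0^{\mathcal P}(W)\le\kappa\sum_{s=1}^T\sum_{j=1}^m\mathbb E_0\Big\langle W,\Big(I_j\otimes\bigotimes_{l\ne j}Q_l^{ss}\Big)W\Big\rangle .\tag{7}$$

The proof is in Appendix C. The right side of (7) has no cross terms between different queries.

### D. Proof of the main theorem

*Proof of Theorem 1.* First let $X=0$. Define $\mathcal P_1$ as follows.

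1. Choose $s\in\{1,\dots,T\}$ uniformly. Mark each node independently with probability $1/(m+1)$. Announce these choices.
2. Run $\mathcal P$, replacing every query except the $s$th by dummy queries.
3. At query $s$, unmarked nodes follow $\mathcal P$. A marked node gives its simulation of $\mathcal P$ a dummy query. It feeds half of a maximally entangled state into the real query, and measures the other half together with the output by the design POVM.
4. At the end, each unmarked node measures all its dummy records with $\{M_u^\top\}$. All outcomes are announced.

On $\Phi_0$, the simulated transcript $z$ has law $p_0$, independently of $s$ and of the marks. Given $s$ and $z$, the one-query states in (5) are independent across nodes. At an unmarked node the state is the $\phi$ of Lemma 3. At a marked node it is $|u\rangle\langle u|$ with $u\sim\pi$.

By (1) and Lemma 3, the conditional second-moment matrix of node $j$'s state is therefore at least
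$$\frac m{m+1}\Big(\widehat G_j^s+\frac{I}{2md^2}\Big)\succeq\frac m{m+1}\big(Q_j^{ss}+\eta I\big).$$
Take the tensor product over $j$, use $(m/(m+1))^m\ge1/e$, and keep the terms with exactly one factor $\eta I$. This gives
$$\mathcal F_0^{\mathcal P_1}(W)\ge\frac{\eta}{eT}\sum_{s,j}\mathbb E_0\Big\langle W,\Big(I_j\otimes\bigotimes_{l\ne j}Q_l^{ss}\Big)W\Big\rangle .$$
Since $e\kappa/\eta=144e\,m^2d^6\le400m^2d^6$, Lemma 4 yields
$$\mathcal F_0^{\mathcal P}(W)\le400\,m^2d^6\,T\,\mathcal F_0^{\mathcal P_1}(W).\tag{8}$$

For general $X$, use
$$\Phi_{X+W}=\tfrac12\Phi_{2X}+\tfrac12\Phi_{2W}.$$
Define $\mathcal P'$ by tossing a public fair coin at each query of $\mathcal P$. On heads, implement $\Phi_{2X}$ by LOCC. On tails, query the unknown channel. Pad with unused queries to a total of $T$.

When $\mathcal P'$ runs on $\Phi_{2W}$, part of its transcript has law $p_{X+W}$. Fisher information cannot increase under taking a function of the transcript, so $\mathcal F_X^{\mathcal P}(W)\le4\mathcal F_0^{\mathcal P'}(W)$. Applying (8) to $\mathcal P'$ proves (2).

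If $X\preceq I$, then (4) gives $p_X\le2p_0$ for a one-query protocol. Its derivatives do not depend on $X$. Hence $\mathcal F_0^{\mathcal P_1}\le2\mathcal F_X^{\mathcal P_1}$. ∎

### E. The hard family for tomography

*Proof of Theorem 2.* Constants $C_d$ depend only on $d$. Relabel the nodes so that $\dim B_1\ge2$, and let $V_1=\{Y\in\mathrm{Herm}(H_1):\operatorname{Tr}_{B_1}Y=0\}$.

On the other nodes, let $V^{(w)}$ be spanned by products that are traceless on exactly $w$ nodes and equal to the identity on the rest. Put $V=V_1\otimes V^{(w)}$. Its dimension satisfies
$$N\ge\binom{m-1}w(d^2-1)^w\ge m-1.\tag{9}$$
Let $g$ be a standard Gaussian in $V$, and set
$$X=\sigma g,\qquad\sigma^2=12\varepsilon^2D/N .$$

*LOCC implementation.* For design vectors $\mathbf u=(u_2,\dots,u_m)$, define
$$X_{\mathbf u}=\operatorname{Tr}_{2,\dots,m}[X(I\otimes\hat u_2\otimes\cdots\otimes\hat u_m)]\in V_1 .$$
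By (1),
$$I+2X=\sum_{\mathbf u}(I+2X_{\mathbf u})\otimes M_{u_2}\otimes\cdots\otimes M_{u_m}.$$
Let $\mathcal K$ be the compact convex set of $g$ for which $\|X_{\mathbf u}\|_\infty\le1/2$ for all $\mathbf u$. On $\mathcal K$, the map $\Phi_{2X}$ is an LOCC channel. Indeed, each node $j\ge2$ applies the instrument with normalized Choi operators $M_u/d$. Node 1 then applies the channel with normalized Choi operator $(I+2X_{\mathbf u})/d$.

The identity and traceless components of $\hat u$ have squared norms $1/d$ and $(\lambda-1)/d$, where $\lambda-1=(d^2-1)(d+1)$. Each coordinate of $X_{\mathbf u}$ is therefore a centered Gaussian of variance
$$\sigma^2\binom{m-1}w\frac{(\lambda-1)^w}{d^{m-1}}\le12d\,\varepsilon^2(d+1)^w\le\frac{12dc^2}m .$$
There are at most $C_d^m$ such coordinates. For small $c$, a union bound gives $\gamma(\mathcal K)\ge1/2$.

*Fisher information.* The identity component of a state on $\mathbb C^d$ has squared norm $1/d$. Its traceless component has squared norm at most $(d-1)/d$. So the projection of a product state onto $V$ has squared norm at most $\binom{m-1}w(d-1)^w/d^{m-1}$.

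Sum (2) and (5) over an orthonormal basis of $V$. On $\mathcal K$, the Fisher trace with respect to $g$ is at most
$$F=C_d\,m^2T\varepsilon^2(d+1)^{-w}.\tag{10}$$

*Small balls.* The space $V$ is invariant under conjugation by unitaries on each $A_j$ and each $B_j$. Hence $\mathbb Eg^2=(N/D)I$. Wick's formula and the inequality $\operatorname{Tr}(YZYZ)\le\operatorname{Tr}(Y^2Z^2)$ for Hermitian $Y,Z$ give $\mathbb E\operatorname{Tr}g^4\le3N^2/D$. By Hölder's inequality,
$$\mathbb E\|g\|_1\ge\frac{(\mathbb E\operatorname{Tr}g^2)^{3/2}}{(\mathbb E\operatorname{Tr}g^4)^{1/2}}\ge\sqrt{ND/3}.$$

For any matrix $Y$, symmetry gives $\mathbb E\|g-Y\|_1\ge\mathbb E\|g\|_1$. The function $g\mapsto\|g-Y\|_1$ is $\sqrt D$-Lipschitz, so Gaussian concentration gives
$$\Pr\Big[\|g-Y\|_1\le\tfrac12\sqrt{ND/3}\Big]\le e^{-N/24}.$$
This radius equals $\varepsilon D/\sigma$. Thus any fixed estimate has Choi trace error at most $\varepsilon$ on a set of Gaussian measure at most $e^{-N/24}$.

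Lemma 1 gives $F\ge N/18-3\ge N/36$ for large $m$. Together with (9) and (10), this proves (3). Finally,
$$\sum_{w=1}^{m-1}\binom{m-1}w(\lambda-1)^w=\lambda^{m-1}-1,$$
so the best choice of $w$ gives the second bound. ∎

### F. The hard family at constant accuracy

We use a theorem of Lancien and Winter [22]. If $\{M_{\mathbf u}\}$ is a tensor product of $\ell$ four-design POVMs, then
$$\sum_{\mathbf u}|\operatorname{Tr}(YM_{\mathbf u})|\ge18^{-\ell/2}\|Y\|_2$$
for every Hermitian $Y$. The left side is the support function of the convex set $\{\sum_{\mathbf u}f(\mathbf u)M_{\mathbf u}:|f|\le1\}$. That set therefore contains the Hilbert–Schmidt ball of radius $18^{-\ell/2}$.

For $Y$ in this ball, the detector with effects $(I\pm Y)/2$ is LOCC. One measures $\{M_{\mathbf u}\}$ and outputs $\pm$ with probability $(1\pm f(\mathbf u))/2$.

*Proof of Theorem 3.* Let $n=2^m$ and $\ell=\lceil7/\delta\rceil$. Merge the qubits into $\ell$ nodes of dimension at most $d\le2n^{1/\ell}$. This only enlarges the class of protocols. Give the output bit to one further node, which announces it.

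Let $v$ be a standard Gaussian in $\mathbb R^{2n}\simeq\mathbb C^n$. With $Z$ the Pauli matrix on the output bit, set
$$X_v=\frac{8\varepsilon}{n}\,|v\rangle\langle v|\otimes Z .$$
Let $\mathcal K$ be the compact convex set on which $\|v\|^2\le8n$ and
$$|\langle a_1\otimes\cdots\otimes a_\ell|v\rangle|^2\le C_\ell\,d\quad\text{for all unit vectors }a_1,\dots,a_\ell.\tag{11}$$

The first condition fails with probability at most $1/4$, by Markov's inequality. For the second, take a $1/(2\ell)$-net of each unit sphere. The product net has at most $(1+4\ell)^{2d\ell}$ points and attains at least half the maximal overlap. A Gaussian union bound shows that, for suitable $C_\ell$, condition (11) fails with probability at most $1/4$. Thus $\gamma(\mathcal K)\ge1/2$.

Take $\varepsilon_0=18^{-\ell/2}/128$. On $\mathcal K$, the detector $\Phi_{2X_v}$ has effects $(I\pm Y)/2$ with $\|Y\|_2\le128\varepsilon$, so it is LOCC.

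Let $\phi$ be a product state on the $\ell$ input nodes, and let $e$ range over a real orthonormal basis of $\mathbb C^n$. By (11),
$$\sum_e\Big[\operatorname{Tr}\phi\big(|e\rangle\langle v|+|v\rangle\langle e|\big)\Big]^2=4\|\phi v\|^2\le4\langle v|\phi|v\rangle\le4C_\ell d .$$
The output node contributes a factor of at most one. By (2) and (5), the Fisher trace with respect to $v$ on $\mathcal K$ is at most
$$F=C'_\ell\,T\varepsilon^2d^7/n^2 .$$

Finally, suppose that one estimate is $\varepsilon$-accurate for both $v$ and $v_0$. Their detectors have diamond distance at least $(8\varepsilon/n)\,\big\||v\rangle\langle v|-|v_0\rangle\langle v_0|\big\|_\infty$. Hence the component of $v$ orthogonal to $\mathbb Cv_0$ has squared norm at most $n/4$. For fixed $v_0$, this is a lower-tail event for a chi-squared variable with at least $2n-2$ degrees of freedom. Its probability is $e^{-\Omega(n)}$.

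Lemma 1 now gives $T=\Omega_\ell\big(n^3/(d^7\varepsilon^2)\big)$, which proves the theorem. ∎

## V. A matching non-adaptive upper bound

The standard estimator based on local designs [12–15] attains the rate of Theorem 2, also in diamond norm.

**Theorem 4 (Memoryless upper bound).** Suppose that $d_j=d$ for all $j$, and let $0<\varepsilon\le1$. A non-adaptive network protocol without quantum memory learns every channel to accuracy $\varepsilon$ with
$$T=\left\lceil\frac{50\,\lambda^m\log(2D^2)}{\varepsilon^2}\right\rceil$$
queries.

The proof is in Appendix D. It controls a partial trace of the squared Choi error, which preserves the base $\lambda$.

**Corollary 1.** Fix $d$, and let $m\ge m_0$ and $\varepsilon\le c\,m^{-1/2}(d+1)^{-m/2}$. Up to factors polynomial in $m$, diamond-norm tomography on $m$ nodes of dimension $d$ has query complexity
$$\frac{(d^3+d^2-d)^m}{\varepsilon^2},$$
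with or without local quantum memories.

## VI. Discussion

In the regimes treated here, the memory advantage of [1] requires quantum communication or shared entanglement between the memories. At high accuracy, unbounded local memories and unlimited classical interaction improve on Pauli tomography by at most a polynomial in the number of qubits. They are then exponentially less useful than entangling operations on a single copy.

We have not proved the bound $\lambda^m$ at constant accuracy. Theorem 1 needs an LOCC implementation of the background channel, and our Gaussian family is only shown to have one at high accuracy. Theorem 3 avoids this restriction because a rank-one change to a detector can be large in diamond norm while remaining LOCC. For states, and for channels with $d_{\rm in}=d_{\rm out}$, the constant-accuracy problem remains open.

We also do not know whether the factor $m^2$ in Theorem 1 can be replaced by a constant, or how much entanglement between the nodes restores the coherent rate.

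## Appendix A: The Bayesian bound and the tester representation

*Proof of Lemma 1.* Let $\mu$ be $\gamma$ conditioned on $\mathcal K$. Since $\mathcal K$ is convex, the Bakry–Émery criterion [23] gives
$$\operatorname{Ent}_\mu f\le\tfrac12\,\mathbb E_\mu\big[|\nabla f|^2/f\big]$$
for smooth positive $f$. Apply this to $f(\theta)=p_\theta(z)$ and sum over $z$. The mutual information then satisfies $I(\theta;z)\le F/2$.

The event $\theta\in R_z$ has probability at least $2/3$ under the joint law. It has probability at most $2e^{-L}$ under the product of the marginals. Data processing gives $I(\theta;z)\ge\frac23(L-\log2)-\log2$, and the claim follows. ∎

*Proof of Lemma 2.* Let $\Omega_{B'B}$ be the normalized maximally entangled state. Expanding $I+X$ in product operators verifies the identity
$$\Phi_X(\rho)=\operatorname{Tr}_{AB'}\big[(I+X)^\top_{AB'}\,(\rho_A\otimes\Omega_{B'B})\big].$$
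So a real query equals a dummy query followed by contraction of its record with $(I+X)^\top$. The protocol never acts on records, and these contractions can be postponed to the end.

Along a fixed history, every operation of the dummy experiment is local. Its conditional state is therefore a product over nodes, which proves (4).

For item 1, a message acts only on the speaker's factor, and its outcome-averaged map is a channel that does not touch the records. For item 2, a dummy query leaves the old records unchanged. It appends $A_j$ and a register $B'_j$ that is maximally mixed and independent of all other records. ∎

## Appendix B: Proof of Lemma 3

Fix $y\in\mathrm{Herm}(H_j)$ with $\|y\|_2=1$, and let $y^{[s]}$ be the vector with $y$ in slot $s$. Put
$$x=(C+\kappa I)^{-1}Cy^{[s]},\qquad h=\big(\langle y^{(s)}\rangle-\langle O_x\rangle\big)I+O_x .$$
Write $L=\langle y,Q^{ss}y\rangle$, $q^2=\langle h^2\rangle$ and $r=\|x\|$. The definition of $Q$ gives two expressions for $L$:
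$$L=\operatorname{Re}\langle y^{(s)}h\rangle=q^2+\kappa r^2.\tag{12}$$

Split $h=h'+h''$, where $h''=x_s^{(s)}-\langle x_s^{(s)}\rangle I$. Then $\langle h''^2\rangle\le r^2$. By Cauchy–Schwarz and the triangle inequality,
$$|\langle y^{(s)}h''\rangle|\le r,\qquad\langle h'^2\rangle^{1/2}\le q+r .$$

The remaining term has the form $h'=\alpha I+\sum_{k\ne s}x_k^{(k)}$ with $\alpha$ real. From the measurement outcomes $u_k$, form
$$\hat h=\alpha+\sum_{k\ne s}\operatorname{Tr}(x_k\hat u_k).$$
By (1), $\langle y^{(s)}h'\rangle=\mathbb E[\operatorname{Tr}(y\phi)\,\hat h]$. Also by (1), the expansions of $\mathbb E\hat h^2$ and $\langle h'^2\rangle$ agree except for the single-site squares. Since $\|\hat u\|_2\le d+1$,
$$\mathbb E\hat h^2\le\langle h'^2\rangle+(d+1)^2r^2 .$$

Let $\beta=\langle y,\widehat G^sy\rangle^{1/2}\le1$. Combining these bounds,
$$L\le\beta\big(q+r+(d+1)r\big)+r\le\beta q+3dr\le\sqrt{\beta^2+9d^2/\kappa}\,\sqrt{q^2+\kappa r^2}.$$
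By (12), $L\le\beta^2+\eta$, as required. ∎

## Appendix C: Proof of the potential lemma

For any node $i$, the last identity in (6) rewrites the operator defining $\Xi$ as
$$(K_i-\kappa I)\otimes Q_{-i}\;-\;\sum_{j\ne i}Q_i\otimes S_j\otimes\bigotimes_{l\ne i,j}Q_l .\tag{13}$$
With the other nodes fixed, this is affine in $K_i$. It is also affine and decreasing in $Q_i$, in the positive semidefinite order.

*Messages.* Suppose node $i$ speaks. Use primes for the new matrices and $\mathbb E$ for expectation given the history. The matrix $K_i$ is linear in $\psi_i$, so $\mathbb EK_i'=K_i$. Jensen's inequality gives $\mathbb EG'_i\succeq G_i$, and hence $\mathbb EC'_i\preceq C_i$.

The matrix inverse is operator convex and decreasing, so $\mathbb ES_i'\succeq S_i$. By (6), $\mathbb EQ_i'\succeq Q_i$. The other nodes' matrices do not change. Therefore (13) gives $\mathbb E\,\Xi'\le\Xi$.

*Queries.* Suppose query $t+1$ is made, so that $\xi'=\xi+W^{[t+1]}$. We consider the three resulting contributions to $\Xi'$.

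First take the terms with $\xi$ on both sides. They involve only the compressions of the new matrices to the first $t$ slots. The compressions of $K_j'$ and $C_j'$ are $K_j$ and $C_j$. The compression of the inverse of a positive definite matrix dominates the inverse of its compression. So the compressions of $S'_j$ and $Q_j'$ exceed $S_j$ and $Q_j$ by the same positive semidefinite matrix. Replace the old matrices by these compressions, one node at a time. By (13), no replacement increases the quadratic form. These terms therefore sum to at most $\Xi$.

Next take the cross terms. Let $\mathcal N_j$ be the space of operators in the new slot with zero partial trace over $B_j$. By item 2 of Lemma 2, these observables have mean zero. They are uncorrelated with all old-slot observables and with all new-slot observables acting only on $A_j$. Hence $\mathcal N_j$ is invariant under $G_j'$ and $K_j'$, and so under $Q_j'$ and $S_j'$. Since $\operatorname{Tr}_BW=0$, the vector $W^{[t+1]}$ is a sum of product vectors, each with a factor in some $\mathcal N_j$. All cross terms therefore vanish.

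Last take the terms with $W^{[t+1]}$ on both sides. Every diagonal block of $K_i'$ is at most $I$, because $\langle y^2\rangle\le\|y\|_2^2$. Since $\kappa\ge1$, expression (13) shows that these terms have nonpositive sum.

Thus $\Xi'\le\Xi$ at a query, and $\Xi$ is a supermartingale.

*Conclusion.* Initially $\Xi=0$. By (4), the squared score of a full transcript in direction $W$ is $\langle\xi,(\bigotimes_jG_j)\xi\rangle$. Using (6) and $\mathbb E_0\Xi\le0$,
$$\mathcal F_0^{\mathcal P}(W)\le\mathbb E_0\Big\langle\xi,\Big(\bigotimes_jQ_j\Big)\xi\Big\rangle\le\kappa\sum_j\mathbb E_0\langle\xi,(I_j\otimes Q_{-j})\xi\rangle .$$
The factor $I_j$ removes the cross terms between $W^{[s]}$ and $W^{[s']}$ for $s\ne s'$. What remains is (7). ∎

## Appendix D: Proof of the upper bound

*The estimator.* In each query, every node feeds half of a maximally entangled state into its input. It measures the other half together with its output by the design POVM. This measures $J=J_\Phi$ with $\bigotimes_jM_{u_j}$.

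By (1), $\hat J=\bigotimes_j\hat u_j$ is an unbiased estimator of $J$. Let $\widehat\Phi$ be the map whose normalized Choi operator is the average of $T$ independent copies of $\hat J$. Write $\Delta=J_{\widehat\Phi}-J$ and $\nu=d^2+d-1$, so that $D\nu^m=\lambda^m$.

*Conversion to diamond norm.* For an operator $Z$ on $A\otimes B$, define $Y(Z):\mathcal L(B,A\otimes B)\to A$ by $Y(Z)R=\operatorname{Tr}_B(ZR)$. The construction is linear in $Z$ and respects tensor products. Moreover $Y(Z)Y(Z)^\dagger=\operatorname{Tr}_BZZ^\dagger$. Maximizing over states $\tau$ on $A$ and using Hölder's inequality,
$$\|\widehat\Phi-\Phi\|_\diamond=d_{\rm in}\max_\tau\|(\sqrt\tau\otimes I)\Delta(\sqrt\tau\otimes I)\|_1\le d_{\rm in}\sqrt{d_{\rm out}}\,\|Y(\Delta)\|_\infty.\tag{14}$$

*Row variance.* We have $\hat u^2=(d-1)\hat u+dI$. So $\nu^{-m}\mathbb E\hat J^2$ is obtained from $J$ by partially depolarizing every node. Its marginal on $A$ remains maximally mixed, and
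$$\mathbb E\,Y(\hat J)Y(\hat J)^\dagger=(\nu^m/d_{\rm in})I .$$

*Column variance.* Consider one node, with $a=\dim A_j$ and $b=\dim B_j\ge2$. We claim that
$$\sum_uM_u\otimes Y(\hat u)^\dagger Y(\hat u)\preceq(\nu/a)I.\tag{15}$$
Test the left side on $\sum_k|k\rangle\otimes R_k$, where $\sum_k\|R_k\|_2^2=1$. Put $O_{ki}=R_k(\langle i|\otimes I_{B_j})$, with $i$ ranging over a basis of $A_j$. The quadratic form equals
$$\sum_{i,k,l}\operatorname{Tr}\big[\Sigma\,(|k\rangle\langle l|\otimes O_{ki}\otimes O_{li}^\dagger)\big],\qquad\Sigma=\sum_uM_u\otimes\hat u\otimes\hat u .$$
In terms of permutations of the three factors, the Haar moments give
$$\Sigma=\frac{d+1}{d+2}\big[(23)+(123)+(132)\big]-\frac1{d+2}\big[I+(12)+(13)\big].$$
By Cauchy–Schwarz, the permutations contribute as follows.

- The transposition $(23)$ gives $\sum_{k,i}\|O_{ki}\|_2^2=a$.
- One cycle gives $a\sum_{k,l}\langle l|R_kR_l^\dagger|k\rangle\le a$.
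- The other cycle gives $\sum_i\big\|\sum_kO_{ki}|k\rangle\big\|^2\le b$.
- The identity gives $\sum_{k,i}|\operatorname{Tr}O_{ki}|^2\in[0,b]$.
- Each of $(12)$ and $(13)$ gives a term of modulus at most $b$, by the preceding two bounds.

The total is at most
$$\frac{d+1}{d+2}(2a+b)+\frac{2b}{d+2}\le2a+b+1\le ab^2+b-\frac1a=\frac\nu a,$$
which proves (15).

The matrix $\mathbb E\,Y(\hat J)^\dagger Y(\hat J)$ is the contraction of $J$ with the tensor product, over all nodes, of the positive operators on the left of (15). Apply (15) at every node with an output. The marginal of $J$ on the remaining nodes is maximally mixed, and each of them contributes $\sum_u\pi_u\hat u^2=(\nu/d)I$. Hence
$$\mathbb E\,Y(\hat J)^\dagger Y(\hat J)\preceq(\nu^m/d_{\rm in})I .$$

*Concentration.* We use the matrix Bernstein inequality [24, Theorem 6.1.1]. It concerns a sum of independent centered $n_1\times n_2$ matrices, each of norm at most $L$, whose total row and column variances have norm at most $v$. The expected norm of the sum is at most
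$$\sqrt{2v\log(n_1+n_2)}+\tfrac13L\log(n_1+n_2).$$

Centering does not increase either variance. So for $T$ independent copies of $Y(\hat J-J)$ we may take $v=T\nu^m/d_{\rm in}$ and $L=2\nu^{m/2}$, with $n_1+n_2\le2D^2$. By (14),
$$\mathbb E\|\widehat\Phi-\Phi\|_\diamond\le\sqrt{\frac{2\lambda^m\log(2D^2)}T}+\frac{\sqrt{d_{\rm in}\lambda^m}\,\log(2D^2)}T\le\frac\varepsilon5+\frac\varepsilon{50}.$$
Markov's inequality gives error at most $\varepsilon$ with probability at least $2/3$. ∎
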